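\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def \bR {\mathbb{R}}
\def \E {\mathbb{E}}
\def \1{{\mathbf{1}}}
\def \cF {\mathcal{F}}
\def \cG {\mathcal{G}}
\def \cMG {\mathcal{MG}}
\def \cQ {\mathcal{Q}}
\def \mcore {\mathsf{MC}}
\def \PI {\mathsf{PI}}
\def \sh {\mathsf{sh}}
\def \Sel {\mathsf{S}}
\def \tr {\mathrm{tr}\,}

\begin{document}

\title{On the size of the set of preimputations induced\\ by the monotonic $k$-additive core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-additive core of a game pays dividends to coalitions of at most $k$
players, and a sharing rule turns them into individual payoffs. Grabisch and Li
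showed that every preimputation arises in this way when $k\geq 2$. We measure
how much monotonicity reduces this set, for fixed $k$, a large number $n$ of
players and total worth 1. Our main result is a sharp inequality of Littlewood
type for every $k\geq 2$: in a monotone $k$-additive game, the largest possible
sum of the absolute dividends of pairs has order
$n^{1/2-1/(2\lceil k/2\rceil)}$. For $k\geq 3$, and in the worst case over all
games, this is also the order of the debt of a coalition under rules which depart
from equal division on pairs only, and of the debt of a player under rules which
do so on pairs and triples only. When all rules are allowed, the induced set is a
polytope of nonnegative vectors for $k=2$. For $k=3$ it need not be convex. It
lies in a Euclidean ball of radius $O(n^{1/4})$, and for the unanimity game it
contains all preimputations in a ball of the same order. The worst-case radius
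has order $n^{3/4}$ for $k=4$. For $k\geq 5$ and unrestricted rules we obtain an
upper bound only.
\end{abstract}

\section{Introduction}
Players who cooperate must agree on how to divide what they earn. If the game $v$
gives the worth $v(S)$ of each coalition $S\subseteq N$, the core asks for a
division of $v(N)$ in which each $S$ receives at least $v(S)$. For many games no
such division exists.

The $k$-additive core of Grabisch and Miranda \cite{grmi08,migr10} keeps these
inequalities, but allows payments, called dividends, to coalitions of at most $k$
players. Each dividend has then to be divided among its owners. Grabisch and Li
\cite{grli11} asked which payoff vectors come out of the two steps, and found that
for $k\geq2$ all preimputations do. Some restriction is therefore needed. One may
minimize a norm of the dividends, as Gonzalez and Grabisch do \cite{gogr15}, or
require monotonicity, so that a larger coalition never receives less. The
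monotonic $k$-additive core is bounded. It is studied in \cite{grli11} for a class
of selectors only, and the set of all the payoff vectors it induces is not
determined there. Even the convexity of this set is left undecided.

The size of this set depends on how large the positive and negative dividends of
a monotone game can be in total. Take $v(N)=1$. Exact bounds on a single dividend
are in \cite{grmi15}. For $k=2$ the absolute dividends of pairs sum to at most 1,
by the known structure of these games \cite{gra97,micogi06}. No such simple
structure is known for $k\geq 3$, and the analogous cones for higher orders of
monotonicity are provably complex \cite{grti26}. For $k$-additive games which are
merely bounded, the inequalities of Littlewood and of Bohnenblust and Hille
\cite{lit30,bohi31,demape19,irrry21} bound the total over pairs by $O(\sqrt n)$
and the total over triples by $O(n)$, and these orders are exact. For monotone
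functions of low degree, Filmus, Hatami, Keller and Lifshitz \cite{fhkl16} found
the sharp bound on the first-order Fourier coefficients, where only the constant
is at stake.

We show that from the second order on, monotonicity changes the exponent of $n$.
For every $k\geq 2$, the largest total of the absolute dividends of pairs has order
\[
n^{\gamma_k},\qquad \gamma_k:=\frac12-\frac1{2\lceil k/2\rceil}.
\]
The exponents for $k=2,3,4,5,6,7,\ldots$ are thus
$0,\frac14,\frac14,\frac13,\frac13,\frac38,\ldots$. The same order holds for the
Shapley and Banzhaf interaction indices. We deduce bounds on the induced
preimputations for all games and all sharing rules. In the worst case over games,
they are sharp for every $k$ when dividends of more than two, or more than three,
players are divided equally, and for $k\leq4$ without any restriction on the
rules. For $k=3$ we also find the shape of the induced set of the unanimity game:
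up to constant factors it is a Euclidean ball of radius $n^{1/4}$. We do not
determine the exact order for $k\geq5$ with unrestricted rules.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:basic} treats the
question of convexity. Section~\ref{sec:pairs} proves the main inequality and its
sharpness. Section~\ref{sec:k} applies it to the induced preimputations, and
Section~\ref{sec:3} is devoted to the case $k=3$.

We often omit braces for small sets, and put $x(S):=\sum_{i\in S}x_i$. The order
$k\geq 2$ is fixed, and $h:=\lceil k/2\rceil$. We write $a\lesssim b$, or
$b\gtrsim a$, if $a\leq Cb$ for a positive constant $C$ depending only on $k$.
``For large $n$'' refers to a threshold depending only on $k$.

\section{Notations and definitions}\label{sec:def}
A \emph{game} on $N=\{1,\ldots,n\}$ is a function $v:2^N\to\bR$ with
$v(\emptyset)=0$. It is \emph{monotone} if it is nondecreasing for inclusion. Its
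\emph{dividends}, or M\"obius transform, are the numbers $m^v(K)$ such that
$v(S)=\sum_{K\subseteq S}m^v(K)$ for all $S$. Its \emph{multilinear extension} is
\[
F^v(y):=\sum_{K\subseteq N}m^v(K)\prod_{i\in K}y_i .
\]
If $v$ is monotone, $F^v$ is nondecreasing in each variable on $[0,1]^n$. We use
the following objects.
\begin{enumerate}
\item $\cG^k(N)$ is the set of \emph{$k$-additive} games, by which we mean that
$m^v(K)=0$ for $|K|>k$. Its monotone members form $\cMG^k(N)$.
\item For $K\neq\emptyset$, the game $u_K$ equals 1 on the coalitions containing
$K$, and $o_K$ equals 1 on those meeting $K$. Both vanish elsewhere. We call $u_N$
the \emph{unanimity game}.
\item The set of \emph{preimputations} is $\PI(v):=\{x\in\bR^n\mid x(N)=v(N)\}$.
\item The \emph{monotonic $k$-additive core} is
\[
\mcore^k(v):=\{\phi\in\cMG^k(N)\mid \phi\geq v,\ \phi(N)=v(N)\}.
\]
In particular $\mcore^k(u_N)=\{\phi\in\cMG^k(N)\mid\phi(N)=1\}$.
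\item A \emph{sharing function} $q$ gives a probability vector $(q(K,i))_{i\in K}$
for each nonempty $K$. Its \emph{sharing value} is
$x^q_i(\phi):=\sum_{K\ni i}q(K,i)m^\phi(K)$. Equal division gives the Shapley
value $\sh(\phi)$, which is an average of marginal contributions.
\item The \emph{selectope} $\Sel(\phi)$ is the polytope of all the $x^q(\phi)$
\cite{dehape00}. We let $\Sel^r(\phi)$ be the part obtained from those $q$ which
satisfy $q(K,i)=1/|K|$ whenever $|K|>r$. On $\cG^k(N)$ we have $\Sel^k=\Sel$.
\end{enumerate}
The set of \emph{induced preimputations} is $\Sel(\mcore^k(v))$, the union of the
$\Sel(\phi)$ over $\phi\in\mcore^k(v)$.

We write $\partial_j$ for a partial derivative and $\partial_w:=\sum_jw_j\partial_j$.
Sign vectors and sign matrices have entries $\pm1$. Three standard facts will be used.
\begin{enumerate}
\item[(F1)] Each coefficient of a polynomial of degree at most $k$ in $r$
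variables is a linear combination of its values on $\{0,\frac1k,\ldots,1\}^r$,
with weights depending only on $k$ and $r$.
\item[(F2)] On polynomials of degree at most $k$ in independent uniform signs, the
$L^p$ norm, $1\leq p<\infty$, is equivalent to the $L^2$ norm, with constants
depending only on $k$ and $p$ (Bonami; see \cite[Th.~9.21, 9.22]{odo14}).
\item[(F3)] For $v\in\cG^k(N)$ and $y\in[0,1]^n$, we have
$\sum_{i<j}|\partial_i\partial_jF^v(y)|\lesssim\sqrt n\,\max|v|$. This is
Littlewood's bound, in the form of \cite[Th.~3]{irrry21}, applied to
$F^v(y+\cdot)$. Indeed $|F^v|\lesssim\max|v|$ on $[-1,2]^n$, by (F1) on the lines
through the center of $[0,1]^n$.
\end{enumerate}

\section{Basic results and facts on the induced set}\label{sec:basic}
At order 2, monotonicity is enough to exclude negative payoffs.
\begin{proposition}\label{prop:1}
For every game $v$, the set $\Sel(\mcore^2(v))$ is a (possibly empty) convex
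polytope contained in $\bR^n_+$.
\end{proposition}
\begin{proof}
Let $\phi\in\mcore^2(v)$ have dividends $m=m^+-m^-$. The number
$a_i:=m(i)-\sum_jm^-(ij)$ is a marginal contribution of $i$, hence nonnegative. As
in \cite{micogi06},
\[
\phi=\sum_ia_iu_i+\sum_{i<j}\big(m^+(ij)u_{ij}+m^-(ij)o_{ij}\big).
\]
So $x\in\Sel(\phi)$ if and only if $x_i=a_i+\sum_{j\neq i}t_{ij}$ for some
$t_{ij}\geq0$ with $t_{ij}+t_{ji}=|m(ij)|$. In particular $x\geq0$. Replacing each
$u_{ij}$ by the larger game $o_{ij}$ keeps $\phi$ in $\mcore^2(v)$ and does not
change $\Sel(\phi)$. We may therefore impose $m(ij)\leq0$ for all pairs. The
conditions on $(m,t,x)$ then define a polytope, of which our set is a projection.
\end{proof}

Grabisch and Li suspected that convexity fails in general. It does so at the next order.
\begin{proposition}\label{prop:2}
Let $n=4$ and $v:=u_{12}+u_{13}+u_{23}-2u_{123}$. Then $\Sel(\mcore^3(v))$ is not convex.
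\end{proposition}
\begin{proof}
Let $\phi\in\mcore^3(v)$ and $\psi(S):=1-\phi(N\setminus S)$. The game $\psi$ is
monotone, 3-additive, and vanishes when $|S\cap123|\leq1$. Writing
$\{a,b,c\}=\{1,2,3\}$, its dividends are thus carried by the sets $ab$, $ab4$ and
$123$. Moreover $m^\psi(ab4)=\psi(ab4)-\psi(ab)\geq0$. The remaining part of $\psi$
is $S\mapsto\psi(S\cap123)$. By taking level sets, it is a nonnegative combination
of monotone 0-1 games on $123$ vanishing on singletons. Returning to $\phi$, we
find that it is a convex combination of the games
\[
o_{ab4},\qquad o_{123},\qquad o_{ab},\qquad u_a+u_{bc}-u_{123},\qquad v,
\]
all of which belong to $\mcore^3(v)$.

Let $y:=(2,1,0,-1)$. One maximizes $y\cdot x$ on a selectope by giving each
positive dividend to its first member and each negative dividend to its last
member. For $v$ the maximum is 5, at $x'=(2,1,-2,0)$. For $o_{124}$ and $o_{134}$
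it is 5, at $x''=(2,0,0,-1)$. For the other games it is at most 4.

Hence $y\cdot x^q(\phi)=5$ forces $\phi$ to be a mixture of these three games, and
$q$ to be optimal for each one of positive weight. Now $v$ requires
$q(12,1)=q(13,1)=1$, while $o_{124}$ requires $q(12,1)=0$ and $o_{134}$ requires
$q(13,1)=0$. So $v$ cannot be mixed with the other two, and the hyperplane
$y\cdot x=5$ meets $\Sel(\mcore^3(v))$ in $x'$ and $x''$ only.
\end{proof}

\begin{remark}
We make no use of Theorem~5 and Corollary~2 of \cite{grli11} (numbered as in the
arXiv version), which do not hold as stated. They rest on the claim that linear
images commute with intersections. For $n=3$ and $v=o_{23}$, any
$\phi\in\mcore^2(v)$ equals 1 on the coalitions meeting $23$, and then
$0=m^\phi(123)=\phi(1)$. Thus $\mcore^2(v)=\{v\}$, whereas that corollary gives a
whole segment as its image under the marginal value of the order $1,2,3$.
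\end{remark}

\section{Dividends of pairs in monotone $k$-additive games}\label{sec:pairs}
We regard a pair as a path with two vertices, and bound signed sums of dividends
along paths of all lengths at once. Nonnegativity of the marginal contributions
gives inequalities of Cauchy--Schwarz type between these sums. Since the sums
vanish for paths with more than $k$ vertices, the short ones cannot be large.
Throughout the section,
\[
\varepsilon:=n^{-1/(2h)},\qquad A:=\varepsilon\sqrt n=n^{\gamma_k}.
\]

Let $\cF$ be the set of multilinear polynomials on $\bR^n$ of degree at most $k$
which, on $[-1,1]^n$, are nondecreasing in each variable and have absolute value
at most 1. For any multilinear $g$ of degree at most $k$, put
\[
\|g\|:=\inf\Big\{\sum_\nu|c_\nu|\ \Big|\ g=\sum_\nu c_\nu f_\nu,\ f_\nu\in\cF\Big\}.
\]
This is finite, because adding a large multiple of $\sum_jz_j$ makes $g$
nondecreasing on the cube. It is a norm, and $|g|\leq\|g\|$ on the cube.
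\begin{lemma}\label{lem:1}
For $w\in[-1,1]^n$, the polynomials $g(2\,\cdot)$, $\partial_wg$ and $g(\cdot+w)$
have norm $\lesssim\|g\|$. In particular $\sum_i|\partial_ig(0)|\lesssim\|g\|$.
\end{lemma}
\begin{proof}
We may assume $g\in\cF$. For $s\in[0,1]$ we have $g(s\,\cdot)\in\cF$. By (F1) the
homogeneous parts of $g$ have norm $\lesssim1$, and so has $g(2\,\cdot)$. Next,
$z\mapsto g((z+sw)/2)$ is in $\cF$ for $s\in[0,1]$, and its coefficient of $s$ is
$\frac12(\partial_wg)(z/2)$. Applying (F1) and then the first claim bounds
$\partial_wg$. Taylor's formula bounds $g(\cdot+w)$. For the last claim, let $w_i$
be the sign of $\partial_ig(0)$.
\end{proof}

An \emph{arm} of length $a$ is a family $D=(D_i)_{i\in N}$ of operators
\[
D_i=\sum_{j_1,\ldots,j_a\in N}Y_1(i,j_1)Y_2(j_1,j_2)\cdots Y_a(j_{a-1},j_a)\,
\partial_{j_1}\cdots\partial_{j_a},
\]
where $Y_1,\ldots,Y_a$ are sign matrices. For $a=0$, $D_i$ is the identity. Given
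$\ell\geq 1$, choose $a,b\geq0$ with $a+b+1=\ell$ and define
\begin{equation}\label{eq:rho}
\rho_\ell:=\sup\ A^{-a-b}\sum_i|D_iD'_i\partial_ig(0)|,
\end{equation}
the supremum being over $\|g\|\leq1$ and arms $D,D'$ of lengths $a,b$. \emph{This
does not depend on the choice of $a$ and $b$.} Indeed, for $\ell\geq2$ the sign of
the $i$th term can be absorbed in one of the matrices, so $A^{\ell-1}\rho_\ell$ is
the supremum of
\[
\Big|\sum_{j_1,\ldots,j_\ell}Y_1(j_1,j_2)\cdots Y_{\ell-1}(j_{\ell-1},j_\ell)\,
\partial_{j_1}\cdots\partial_{j_\ell}f(0)\Big|
\]
over $f\in\cF$ and all sign matrices. We have $\rho_1\lesssim1$ by
Lemma~\ref{lem:1}, and $\rho_\ell=0$ for $\ell>k$. Put
\[
R:=\max_\ell\rho_\ell,\qquad B:=1+\varepsilon R,\qquad \tau_a:=B+\rho_{2a+1}.
\]
Our aim is to prove $R\lesssim1$.

We need two ways of representing an arm by random vectors. The first one hides the
root $i$, as in secret sharing.
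\begin{lemma}\label{lem:2}
Let $D$ be an arm of length $1\leq a\leq k$. There are a number
$\mu\gtrsim n^{-1/2}$ and random sign vectors $w_i^1,\ldots,w_i^a$, $i\in N$, such that
\begin{enumerate}
\item $\E[\partial_{w_i^1}\cdots\partial_{w_i^a}]=\mu^{a-1}D_i$;
\item the joint law of any proper subfamily of $w_i^1,\ldots,w_i^a$ does not depend on $i$.
\end{enumerate}
Consequently $\|D_ig\|\lesssim n^{(a-1)/2}\|g\|$.
\end{lemma}
\begin{proof}
Let $n\mu$ be the expected absolute value of a sum of $n$ independent uniform
signs, so that $\mu\gtrsim n^{-1/2}$ by (F2). Take independent uniform sign vectors
$\xi^1,\ldots,\xi^{a-1}$. With $\mathrm{sgn}(0):=1$, define
\[
\zeta^1_j:=Y_1(i,j),\qquad \eta^s_j:=\xi^s_j\zeta^s_j,\qquad
\zeta^{s+1}_l:=\mathrm{sgn}\sum_j\eta^s_jY_{s+1}(j,l),
\]
and let $(w_i^1,\ldots,w_i^a):=(\xi^1,\ldots,\xi^{a-1},\zeta^a)$. Given
$\xi^1,\ldots,\xi^{s-1}$, the vector $\eta^s$ is uniform. Hence
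\[
\E[\xi^s_j\zeta^{s+1}_l\mid\xi^1,\ldots,\xi^{s-1}]=\mu\,\zeta^s_jY_{s+1}(j,l),
\]
and iterating from $s=a-1$ down to $s=1$ gives the first property.

If $\zeta^a$ is omitted, the second property is clear. If $\xi^s$ is omitted, note
that the vectors $\xi^1,\ldots,\xi^{s-1},\eta^s,\xi^{s+1},\ldots,\xi^{a-1}$ are
independent and uniform, and that $\zeta^a$ is computed from them without
reference to $i$. The final bound follows from the first property and
Lemma~\ref{lem:1}.
\end{proof}

The second representation is used for lengths $1\leq a\leq h-1$. With independent
uniform sign vectors $\xi^1,\ldots,\xi^{a-1}$, define $X:=\xi^1+\cdots+\xi^{a-1}$
and the vector $V_i$ with coordinates
\[
V_i(j_a):=A^{-a}\sum_{j_1,\ldots,j_{a-1}}Y_1(i,j_1)\cdots Y_a(j_{a-1},j_a)\,
\xi^1_{j_1}\cdots\xi^{a-1}_{j_{a-1}}.
\]
Each coordinate has $L^2$ norm
\begin{equation}\label{eq:theta}
\theta_a:=A^{-a}n^{(a-1)/2}=n^{-1/2}\varepsilon^{-a}=\varepsilon^{h-a}\leq\varepsilon.
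\end{equation}
For $a=0$ we put $X=V_i=0$. A second arm $D'$ gives $X',V'_i$ in the same way,
using new independent sign vectors. For multilinear $F$ and a uniform sign vector
$\xi$, Taylor's formula gives
\begin{equation}\label{eq:wick}
\E[\xi_{t_1}\cdots\xi_{t_r}F(z+\xi)]=\Big(\prod_{t\in T}\partial_t\Big)F(z),
\end{equation}
where $T$ is the set of values occurring an odd number of times among $t_1,\ldots,t_r$.
\begin{lemma}\label{lem:3}
Let $D,D'$ have lengths $a,b\leq h-1$, and let $\|g\|\leq1$. For even $r,r'\geq 0$, put
\[
c_{rr'}(g):=\sum_i\E\big[\partial_{V_i}^r\partial_{V'_i}^{r'}\partial_ig(X+X')\big].
\]
Then $|c_{20}(g)|\lesssim\tau_a$, $|c_{02}(g)|\lesssim\tau_b$, and
$|c_{rr'}(g)|\lesssim B$ in all other cases.
\end{lemma}
\begin{proof}
We may assume $r+r'<k$, since otherwise $c_{rr'}(g)=0$.

\emph{Expansion.} Expand each factor $\partial_{V_i}$ as a sum over \emph{walks}
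$i,j_1,\ldots,j_a$. A walk carries the weight $\theta_a$ and the matrix entries
along it. Each of its \emph{inner} indices $j_s$, $1\leq s<a$, carries the factor
$n^{-1/2}\xi^s_{j_s}$, and its \emph{last} index carries $\partial_{j_a}$. Do the
same for $\partial_{V'_i}$. The inner indices attached to the same sign vector
form a \emph{layer}.

We take the expectation layer by layer. On multilinear polynomials, the operator
in (\ref{eq:wick}) can be written as
\[
\sum_\pi\kappa_\pi\,\1[t\text{ is constant on each block of }\pi]
\prod_{P\in\pi,\ |P|\text{ odd}}\partial_{t_P},
\]
where $\pi$ runs over the partitions of $\{1,\ldots,r\}$, $t_P$ is the common value
on $P$, and $\kappa_\pi$ depends only on $\pi$. To see this, split according to the
exact pattern of equalities among $t_1,\ldots,t_r$, remove the constraints of
distinctness by inclusion--exclusion, and use $\partial_t^2=0$.

It is therefore enough to bound the sum $\Sigma$ obtained from one partition in
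each layer, where each block has one index running freely over $N$, and all
derivatives are taken at 0. Call a block of size $e\geq2$ a \emph{junction}.
Summing over its index, with the factor $n^{-e/2}$, amounts to $n^{1-e/2}$ times an
average. Let $J\leq1$ be the product of the numbers $n^{1-e/2}$. Keeping the factor
$J$, we may \emph{fix} the indices of all junctions, at values which do not depend on $i$.

\emph{Cutting the walks.} Cut each walk at its junctions. A piece without free
indices contributes only a sign. A piece with $p\geq1$ free indices contributes an
arm of length $p$ rooted at its starting point; if it ends at a junction, the
entry leading to that junction is absorbed in the last matrix. This arm is
multiplied by $n^{-p/2}$ if the piece ends at a junction, and by $n^{-(p-1)/2}$
otherwise.

The pieces starting at junctions, and the derivatives carried by junctions of odd
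size, do not depend on $i$. By Lemmas~\ref{lem:1} and~\ref{lem:2}, they turn $g$
into a polynomial $\tilde g$ with $\|\tilde g\|\lesssim1$. There remain the first
piece and the weight $\theta\in\{\theta_a,\theta_b\}$ of each walk. We distinguish
three kinds of walks:
\begin{enumerate}
\item $\alpha$ walks meet no junction, and contribute $A^{-a}D_i$ or $A^{-b}D'_i$;
\item $\beta$ walks reach their first junction after $p\geq1$ free indices, and
contribute $\theta n^{-p/2}$ times an arm of length $p$ rooted at $i$;
\item the others have their first inner index in a junction, and contribute $\pm\theta$.
\end{enumerate}
We apply the product of these operators to $\partial_i\tilde g$ at 0, and add the
absolute values over $i$.

\emph{Case $\alpha+\beta\leq2$.} At most two arms are rooted at $i$, and
$n^{-p/2}\leq A^{-p}$, so (\ref{eq:rho}) applies. If there is a junction, some walk
of the second or third kind supplies a factor $\theta\leq\varepsilon$, and
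$|\Sigma|\lesssim\varepsilon R$. If there is none, $(r,r')$ is $(0,0)$, $(2,0)$ or
$(0,2)$, and $|\Sigma|$ is at most $\rho_1$, $\rho_{2a+1}$ or $\rho_{2b+1}$ respectively.

\emph{Case $\alpha+\beta\geq3$.} Let $L$ be the total length of the walks of the
first kind. If $L\geq k$ then $\Sigma=0$. Otherwise $L<2h$, and by
(\ref{eq:theta}) the product of their weights is
$n^{-\alpha/2}\varepsilon^{-L}\leq n^{1-\alpha/2}$. Bound each of the $n$ terms by
Lemmas~\ref{lem:1} and~\ref{lem:2}. Every walk of the second kind gains a factor
$n^{-1/2}$, so
\[
|\Sigma|\lesssim J\,n^{2-(\alpha+\beta)/2}.
\]
This is $\lesssim1$ if $\alpha+\beta\geq4$. If $\alpha+\beta=3$, the number of walks
of the third kind is odd. These walks are partitioned by the junctions of the
first layers of $D$ and $D'$, so some junction has size at least 3. Then
$J\leq n^{-1/2}$, and again $|\Sigma|\lesssim1$.
\end{proof}

We can now use the sign of the marginal contributions.
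\begin{lemma}\label{lem:4}
For $0\leq a\leq h-1$ and $1\leq b\leq h$, we have
$\rho_{a+b+1}\lesssim\sqrt{\tau_a\tau_b}$.
\end{lemma}
\begin{proof}
Take $f\in\cF$ and arms $D,D'$ of lengths $a,b$. The polynomial $g(z):=f(z/(2h))$
belongs to $\cF$, and $\partial_ig\geq0$ on $[-2h,2h]^n$. It suffices to bound
\[
\Lambda:=A^{-a-b}\Big|\sum_iD_iD'_i\partial_ig(0)\Big|.
\]
Put $s_0:=\sqrt{B/\tau_a}$ and $t_0:=\sqrt{B/\tau_b}$. Both are at most 1.

Suppose first that $b\leq h-1$, and consider the polynomial
\[
G(s,t):=\sum_i\E\,\partial_ig(X+X'+sV_i+tV'_i),\qquad s,t\in[-1,1].
\]
The argument of $\partial_ig$ lies in $[-2h,2h]^n$ unless some coordinate of $V_i$
or $V'_i$ exceeds 1 in absolute value. By (\ref{eq:theta}), (F2) and Markov's
inequality, this has probability at most $C_{k,p}\,n\varepsilon^p$ for every
$p\geq1$. These coordinates never exceed $n^h$, and the coefficients of $g$ are at
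most 1 in absolute value, so the integrand is always bounded by a fixed power of
$n$. Choosing $p$ large in terms of $k$, we get $G+C_0\geq0$ on $[-1,1]^2$ for some
$0\leq C_0\lesssim1$.

Being nonnegative, $G+C_0$ is at most the sum of its values at the four points
$(\pm s,\pm t)$. This sum involves only the monomials which are even in each
variable, and by Lemma~\ref{lem:3} it is $\lesssim B$ for $|s|\leq s_0$,
$|t|\leq t_0$. Hence $|G|\lesssim B$ on this rectangle. By (F1), the coefficients
of $st$ and of $t$ in $G$ have absolute value
$\lesssim B/(s_0t_0)=\sqrt{\tau_a\tau_b}$. By (\ref{eq:wick}), the first is
$\pm\Lambda$ if $a\geq1$, and the second is $\pm\Lambda$ if $a=0$.

Suppose now that $b=h$, so that $\tau_b=B$. Represent $D'$ by the vectors of
Lemma~\ref{lem:2}, taken independent of $(X,V_i)$, and consider
\[
G(s,t_1,\ldots,t_h):=\sum_i\E\,\partial_ig(X+sV_i+t_1w_i^1+\cdots+t_hw_i^h).
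\]
As before, $G+C_0\geq0$ on $[-1,1]^{h+1}$. Since $G$ has degree less than $2h$, a
monomial $s^r\prod_\nu t_\nu^{e_\nu}$ of $G$ with all exponents even must omit some
$t_\nu$. By Lemma~\ref{lem:2}, the polynomial
$\tilde g:=\E\prod_\nu\partial_{w_i^\nu}^{e_\nu}g$ then does not depend on $i$, and
$\|\tilde g\|\lesssim1$ by Lemma~\ref{lem:1}. Up to factorials, the coefficient of
the monomial is $c_{r0}(\tilde g)$, with a second arm of length 0.

Summing over sign changes and using Lemma~\ref{lem:3} as above, we obtain
$|G|\lesssim B$ for $|s|\leq s_0$, $|t_\nu|\leq1$. The coefficient of
$st_1\cdots t_h$, or of $t_1\cdots t_h$ if $a=0$, thus has absolute value
$\lesssim B/s_0=\sqrt{\tau_a\tau_b}$. This absolute value equals
$\mu^{h-1}A^h\Lambda$, and $\mu^{h-1}A^h\gtrsim1$ because $A^h=n^{(h-1)/2}$.
\end{proof}

We come to the main result.
\begin{theorem}\label{th:1}
For every $k\geq2$ and every $\phi\in\cMG^k(N)$ with dividends $m$,
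\[
\sum_{i<j}|m(ij)|\ \leq\ \sum_{i<j}\Big(\sum_{K\supseteq\{i,j\}}m(K)^2\Big)^{1/2}
\ \lesssim\ n^{\gamma_k}\,\phi(N).
\]
\end{theorem}
\begin{proof}
For $1\leq a\leq h-1$, Lemma~\ref{lem:4} with lengths $a-1$ and $a+1$, together
with $B\leq\sqrt{\tau_{a-1}\tau_{a+1}}$, gives
$\tau_a^2\leq C\tau_{a-1}\tau_{a+1}$ for some $1\leq C\lesssim 1$. The sequence
$C^{a^2/2}\tau_a$, $0\leq a\leq h$, is therefore log-convex, and takes its maximum
at an end. Since $\tau_0\lesssim B$ and $\tau_h=B$, we get $\tau_a\lesssim B$ for all $a$.

Every $2\leq\ell\leq k$ is of the form $a+b+1$ with $a,b$ as in
Lemma~\ref{lem:4}. Hence $R\lesssim B=1+\varepsilon R$. Now $R$ is finite for each
$n$, and $\varepsilon\to0$ as $n\to\infty$, so $R\lesssim1$. In particular
$\rho_2\lesssim 1$, which means that
\begin{equation}\label{eq:main}
\sum_{i,j}|\partial_i\partial_jg(0)|\lesssim A\,\|g\|.
\end{equation}

We may assume $\phi(N)=1$. Then $z\mapsto F^\phi((\1+z)/2)$ belongs to $\cF$, and
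Lemma~\ref{lem:1} gives $\|F^\phi(\cdot+w)\|\lesssim1$ for all $w\in[-1,1]^n$. By
(\ref{eq:main}),
\begin{equation}\label{eq:w}
\sum_{i<j}|\partial_i\partial_jF^\phi(w)|\lesssim A,\qquad w\in[-1,1]^n.
\end{equation}
Average over uniform sign vectors $w$. By (F2), the $L^1$ norm of
$\partial_i\partial_jF^\phi$ is equivalent to its $L^2$ norm, which is
$(\sum_{K\supseteq\{i,j\}}m(K)^2)^{1/2}$.
\end{proof}

For $k=2$ the order $n^0$ is attained by $u_{12}$. For larger $k$ we show sharpness
by combining sums along paths, similar to the Forrelation forms of Aaronson and
Ambainis \cite{aaam18}, with weights which make the result monotone.
\begin{theorem}\label{th:2}
For every $k\geq3$ and large $n$, there is $\phi\in\cMG^k(N)$ with $\phi(N)=1$ and
\[
\sum_{i<j}|m^\phi(ij)|\gtrsim n^{\gamma_k},\qquad
\sum_{i<j<n}|m^\phi(\{i,j,n\})|\gtrsim n^{\gamma_k}.
\]
\end{theorem}
\begin{proof}
Let $p$ be the largest power of 2 smaller than $n$, and $P:=\{1,\ldots,p\}$. Let $O$
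be the Sylvester--Hadamard matrix of order $p$ divided by $\sqrt p$. It is
symmetric and orthogonal, with entries $\pm p^{-1/2}$. The Hilbert matrix
$(1/(a+b+1))_{0\leq a,b<h}$ is positive definite; let $\lambda\in\left]0,1\right]$ be its
least eigenvalue. Put $c:=\lambda/h^2$ and $\delta:=cp^{-1/(2h)}$. For
$y\in[0,1]^p$, with $\Delta:=\mathrm{diag}(y)$, define
\[
f_\pm(y):=\frac1p\sum_{\ell=1}^{2h-1}\frac{(\pm\delta)^{\ell-1}}{\ell}\,
\1^{\top}\Delta(O\Delta)^{\ell-1}\1 .
\]
Since $O$ and $\Delta$ are contractions, the term of index $\ell$ contributes at
most $\delta^{\ell-1}$ in absolute value, and $|f_\pm|\leq2h$.

Fix $i\in P$ and put $s_a:=(\pm\delta)^a((O\Delta)^a\1)_i$. By the symmetry of $O$,
\[
p\,\partial_if_\pm(y)=\sum_{a+b\leq2h-2}\frac{s_as_b}{a+b+1}.
\]
Let $\sigma:=(s_0^2+\cdots+s_{h-1}^2)^{1/2}$, which is at least $s_0=1$. The terms
with $a,b<h$ sum to at least $\lambda\sigma^2$. There are fewer than $h^2$ other
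terms, each having one index at least $h$ and the other below $h$. For $a\geq h$ we
have $|s_a|\leq\delta^h\sqrt p\leq c$. Hence
$p\,\partial_if_\pm\geq\lambda\sigma^2-h^2c\sigma\geq0$, and both $f_+$ and $f_-$
are nondecreasing.

Define
\[
\phi(S):=\begin{cases}f_-(\1_{S\cap P})&\text{if }n\notin S,\\
f_+(\1_{S\cap P})+4h&\text{if }n\in S.\end{cases}
\]
This game is monotone, and $4h\leq\phi(N)\leq6h$. The difference $f_+-f_-$ contains
only even $\ell\leq2h-2$, so $\phi$ is $(2h-1)$-additive, hence $k$-additive.

For $i,j\in P$, the numbers $m^\phi(ij)$ and $m^\phi(\{i,j,n\})$ are the dividends
of $ij$ in the games given by $f_-$ and by $f_+-f_-$. The term $\ell=2$ contributes
$-\delta O_{ij}/p$ and $2\delta O_{ij}/p$ respectively, whose absolute values sum
to $\gtrsim\delta\sqrt p$. The term $\ell=1$ contributes nothing, and by (F3) the
terms $\ell\geq3$ contribute $\lesssim\delta^2\sqrt p$ in total. Since
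$\delta\to0$ and $\delta\sqrt p\gtrsim n^{\gamma_k}$, the game $\phi/\phi(N)$ has
the required properties.
\end{proof}

\begin{remark}
The Shapley and Banzhaf interaction indices of a pair are
$\int_0^1\partial_i\partial_jF^\phi(t\1)\,dt$ and
$\partial_i\partial_jF^\phi(\frac12\1)$. For either index, the largest total of the
absolute values over $\mcore^k(u_N)$ has order $n^{\gamma_k}$. The upper bound is
(\ref{eq:w}). For the lower bound when $k\geq 3$, apply the last paragraph of the
proof to the game $S\mapsto f_+(\1_{S\cap P})$, using (F3) at the points $t\1$.
\end{remark}

\section{Preimputations induced by the monotonic $k$-additive core}\label{sec:k}
The inequality of Theorem~\ref{th:1} confines the induced preimputations of every game.
\begin{theorem}\label{th:3}
Let $v$ be any game.
\begin{enumerate}
\item For $k\geq2$, every $x\in\Sel^2(\mcore^k(v))$ satisfies
$\|x\|_1\lesssim n^{\gamma_k}v(N)$.
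\item For $3\leq r\leq k$, every $x\in\Sel^r(\mcore^k(v))$ satisfies
$\|x\|_2\lesssim n^{(r-3)/2+\gamma_k}v(N)$. The case $r=k$ covers all sharing functions.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x\in\Sel^r(\phi)$, where $\phi\in\mcore^k(v)$ has dividends $m$. Monotonicity
gives $\sh(\phi)\geq0$, so $\|\sh(\phi)\|_1=v(N)$. Also
\[
|x_i-\sh_i(\phi)|\leq\sum_{j\neq i}|m(ij)|+b_i,\qquad
b_i:=\sum_{K\ni i,\ 3\leq|K|\leq r}|m(K)|.
\]
By Theorem~\ref{th:1}, the first sums form a vector of $\ell_1$ norm
$\lesssim n^{\gamma_k}v(N)$. This proves the first assertion, and reduces the
second to a bound on $\|b\|_2$.

Each $K$ occurring in $b_i$ contains a pair $jl$ avoiding $i$, and for given
$i,j,l$ there are $\lesssim n^{r-3}$ such sets. By the Cauchy--Schwarz inequality,
\[
b_i\lesssim n^{(r-3)/2}\sum_{j<l}\Big(\sum_{K\supseteq\{i,j,l\}}m(K)^2\Big)^{1/2}.
\]
As a vector indexed by $i$, the term of the pair $jl$ has Euclidean norm at most
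$(k\sum_{K\supseteq\{j,l\}}m(K)^2)^{1/2}$. We conclude by the triangle inequality
and Theorem~\ref{th:1}.
\end{proof}

For $r=2$ and $r=3$ these bounds are attained at every order $k\geq 3$, and they
are attained by debts.
\begin{theorem}\label{th:4}
Let $k\geq3$ and let $n$ be large.
\begin{enumerate}
\item There are $x\in\Sel^2(\mcore^k(u_N))$ and $S\subseteq N$ with
$-x(S)\gtrsim n^{\gamma_k}$.
\item There is $x\in\Sel^3(\mcore^k(u_N))$ with $-x_n\gtrsim n^{\gamma_k}$.
\item If $k$ is even, the first assertion holds with $u_N$ replaced by any game $v$
such that $v(N)=1$ and whose classical core contains a nonnegative vector.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\phi$ from Theorem~\ref{th:2}, with dividends $m$. A uniformly random
coalition separates each pair with probability $\frac12$. So for some $S$, the
pairs separated by $S$ carry at least half of $\sum_{i<j}|m(ij)|$. Give the
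dividend of such a pair to its member in $S$ if it is negative, and to the other
member otherwise. Divide all other dividends equally. Then
$x(S)\leq1-\frac14\sum_{i<j}|m(ij)|$, which proves the first assertion.

For the second, give player $n$ the whole of each negative dividend of a triple
containing $n$, and nothing of the positive ones. Divide the remaining dividends
equally. Then $x_n\leq1-\frac13\sum_{i<j<n}|m(\{i,j,n\})|$.

For the third, let $y\geq0$ be in the core of $v$, and take $\psi$ from
Theorem~\ref{th:2} at the order $k-1$. As $k$ is even, $\gamma_{k-1}=\gamma_k$. The
game $\phi(S):=1-(1-y(S))(1-\psi(S))$ is monotone, $k$-additive and at least
$y(S)$, so it belongs to $\mcore^k(v)$. Moreover
\[
m^\phi(ij)=(1-y_i-y_j)\,m^\psi(ij)-y_i\psi(j)-y_j\psi(i).
\]
Lemma~\ref{lem:1}, applied to $F^\psi$ and $\partial_iF^\psi$, gives
$\sum_j\psi(j)\lesssim1$ and $\sum_{j\neq i}|m^\psi(ij)|\lesssim1$. Since $y(N)=1$,
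it follows that $\sum_{i<j}|m^\phi(ij)-m^\psi(ij)|\lesssim1$. We can therefore
repeat the first argument with this $\phi$.
\end{proof}

\section{Preimputations induced by the monotonic 3-additive core}\label{sec:3}
For $k=3$, Theorem~\ref{th:3} places the induced set in a ball of radius
$O(n^{1/4})$, and Theorem~\ref{th:4} reaches this distance in the payoff of one
player. To reach it in every direction, we need games in which almost all triples
have large dividends. We use the following classical result.
\begin{proposition}\label{prop:3}
(Cameron and Seidel \cite{case73}; see also \cite{ccks97}) If $d\geq4$ is a power
of 4, there are $d/2+1$ orthonormal bases of $\bR^d$ such that any two vectors from
different bases have inner product $\pm d^{-1/2}$.
\end{proposition}

\begin{theorem}\label{th:5}
There are absolute constants $c,C>0$ such that, for large $n$,
\[
\{x\in\PI(u_N)\mid\|x\|_2\leq cn^{1/4}\}\ \subseteq\ \Sel(\mcore^3(u_N))\ \subseteq\
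\{x\in\PI(u_N)\mid\|x\|_2\leq Cn^{1/4}\}.
\]
\end{theorem}
\begin{proof}
The second inclusion is part of Theorem~\ref{th:3}. For the first, let $d$ be the
least power of 4 with $d^2\geq2n$, so that $\sqrt{2n}\leq d<4\sqrt{2n}$. Choose
distinct vectors $b_1,\ldots,b_n$ from the bases of Proposition~\ref{prop:3}. The
\emph{type} of player $i$ is the basis containing $b_i$. Each type has at most $d$ players.

Put $M_i:=b_ib_i^\top-I/d$. Then $\tr M_iM_j=(b_i\cdot b_j)^2-1/d$. This is 0 for
players of different types, $-1/d$ for distinct players of the same type, and
$1-1/d$ for $i=j$. Hence $Z(y):=\sum_iy_iM_i$ satisfies
$\tr Z(y)^2\leq\|y\|_2^2$. For players of three different types, expanding the
product gives
\begin{equation}\label{eq:triple}
\tr M_iM_jM_l=(b_i\cdot b_j)(b_j\cdot b_l)(b_l\cdot b_i)-d^{-2},
\quad\text{so}\quad|\tr M_iM_jM_l|\geq\tfrac12d^{-3/2}.
\end{equation}
Consider the cubic polynomial
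\[
G(y):=\tr Z(y)^3+\frac{12}d\sum_iy_i,\qquad
\partial_iG(y)=3\|Z(y)b_i\|_2^2-\frac3d\,\tr Z(y)^2+\frac{12}d.
\]
On the ball $\|y\|_2\leq2$ we have $0\leq\partial_iG\leq15$ and
$G\leq8+24\sqrt n/d\leq25$.

Let $x\in\PI(u_N)$ with $\|x\|_2\leq cn^{1/4}$, where $c$ will be chosen below. Put
\[
w_i:=\frac{|x_i|}{cn^{1/4}}+\frac1{\sqrt n},
\]
so that $\|w\|_2\leq2$. Let $w^S$ agree with $w$ on $S$ and vanish elsewhere, and define
\[
\phi(S):=\frac{G(w^S)}{25}+\Big(1-\frac{G(w)}{25}\Big)\frac{|S|}n .
\]
Then $\phi\in\mcore^3(u_N)$. The marginal contributions of $i$ lie in $[0,2w_i]$, hence
\begin{equation}\label{eq:dist}
|x_i-\sh_i(\phi)|\leq(cn^{1/4}+2)\,w_i .
\end{equation}
For players of three different types, (\ref{eq:triple}) and $w_j,w_l\geq n^{-1/2}$ give
\begin{equation}\label{eq:div}
|m^\phi(ijl)|=\tfrac6{25}\,w_iw_jw_l\,|\tr M_iM_jM_l|\gtrsim w_i\,n^{-7/4}.
\end{equation}

We claim that $x\in\Sel(\phi)$. Since $\Sel(\phi)$ is a polytope, it suffices to find,
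for each $y\in\bR^n$, some $x'\in\Sel(\phi)$ with $y\cdot x'\geq y\cdot x$. All
these payoff vectors sum to 1, so we may add a constant to $y$ and assume that 0 is
a median of its coordinates. Give each positive dividend of a triple to a member
with the largest $y_i$, and each negative one to a member with the smallest $y_i$.
Divide the other dividends equally. The resulting $x'$ satisfies
\[
y\cdot(x'-\sh(\phi))\geq\frac13\sum_{|K|=3}|m^\phi(K)|\,\big(\max_Ky-\min_Ky\big).
\]
For each $i$, at least $n/2-d$ players $j$ of another type satisfy $y_iy_j\leq0$.
For each of them, at least $n-2d$ players $l$ have a third type. When $n\geq4d$ this
gives at least $n^2/8$ ordered pairs $(j,l)$, and $y$ varies by at least $|y_i|$ on
each of the triples $ijl$. A triple is counted at most six times. By
(\ref{eq:div}), there is an absolute constant $c_1>0$, independent of $c$, such that
\[
y\cdot(x'-\sh(\phi))\geq c_1n^{1/4}\sum_iw_i|y_i|.
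\]
Take $c:=c_1/2$, and $n$ so large that $cn^{1/4}\geq2$. By (\ref{eq:dist}), the
right-hand side is at least $y\cdot(x-\sh(\phi))$, which proves the claim.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For $v=u_N$ and large $n$, the largest induced debt of a coalition of
$1\leq s\leq n/2$ players thus has order $n^{1/4}\sqrt s$.
\item Suppose that $v(N)=1$, and that some $y\geq0$ with $y(N)=1-\eta<1$ satisfies
$y(S)\geq v(S)$ for all $S\neq N$. Then $\mcore^3(v)$ contains
$y+\eta\,\mcore^3(u_N)$. For large $n$, the induced set therefore contains a ball of
$\PI(v)$ of radius $\gtrsim\eta n^{1/4}$. Some assumption on $v$ is needed here,
since $\mcore^3(v)$ may be empty.
\end{enumerate}
\end{remark}

The same games give the largest total of all dividends at order 3, and show that
Theorem~\ref{th:3} is sharp for unrestricted sharing at order 4.
\begin{corollary}
The maximum of $\sum_K|m^\phi(K)|$ over $\phi\in\mcore^3(u_N)$ has order $n^{3/4}$.
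So have, for large $n$, the maxima of $\|x\|_2$ and of $-x_n$ over
$x\in\Sel(\mcore^4(u_N))$.
\end{corollary}
\begin{proof}
At order 3, the singletons contribute $\lesssim1$ by Lemma~\ref{lem:1}. The other
sets contribute $\lesssim\sqrt n\cdot n^{1/4}$, by the Cauchy--Schwarz inequality
and Theorem~\ref{th:1}. Conversely, by (\ref{eq:div}), any game built in the proof
of Theorem~\ref{th:5} has $\gtrsim n^3$ dividends of absolute value $\gtrsim n^{-9/4}$.

At order 4, the upper bound is Theorem~\ref{th:3} with $r=4$. For the lower bound,
take such a game $\phi$ on $N\setminus n$. Put $\psi(S):=\phi(S\setminus n)$ if
$n\in S$, and $\psi(S):=0$ otherwise. Then $\psi\in\mcore^4(u_N)$, and its only
nonzero dividends are $m^\psi(K\cup n)=m^\phi(K)$, which sum to 1. Giving player $n$
all the negative ones and no part of the positive ones yields
$x_n=\frac12\big(1-\sum_K|m^\phi(K)|\big)$.
\end{proof}

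\end{document}
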